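\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Polyak--Ruppert Averaging at Flat Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average of the first $n$ iterates of stochastic gradient descent (SGD) is asymptotically normal at rate $n^{-1/2}$ when the Hessian at the minimizer is invertible. We determine what happens when the Hessian is singular, for smooth convex objectives that vanish to order $m\ge4$ on its kernel. The known guarantees under such growth give the error $n^{-1/(2m-2)}$, which is also the order of the error of empirical risk minimization.

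We prove that plain averaging with stepsizes $k^{-1/2}$ has the smaller error $O(n^{-1/m})$, simultaneously for all $m$. Its excess risk is $O(1/n)$ if $m=4$ or if the Hessian is zero. For stepsizes $k^{-a}$, a centered Gaussian limit holds when $1/2<a<m/(2m-2)$, and the upper threshold is sharp. If the objective is $C^{m+q-1}$, a signed average of one trajectory has error $O(n^{-q/(2(m+q-2))})$, which approaches the parametric rate as $q$ grows. Both error rates are minimax optimal. The proof adapts the directional contraction argument of Zhang, Mao, and Mukherjee to solve Poisson equations for a diffusion with flat drift and possibly degenerate noise.
\end{abstract}

\tableofcontents

\section{Introduction}

Averaging the iterates is a standard way to make stochastic approximation efficient. Ruppert~\cite{Ruppert} and Polyak and Juditsky~\cite{PJ} showed that, for stepsizes $\alpha_k\asymp k^{-a}$ with $1/2<a<1$, the average $\bar X_n$ of the iterates satisfies
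\begin{equation}\label{eq:PJ}
 \sqrt n\,(\bar X_n-x_\star)\Rightarrow N(0,A^{-1}\Sigma A^{-1}).
\end{equation}
Here $x_\star$ minimizes the objective $H$, $A=\nabla^2H(x_\star)$, and $\Sigma$ is the covariance of the gradient noise. The empirical risk minimizer has the same limit, and the excess risk of both is of order $1/n$.

Formula \eqref{eq:PJ} has no meaning when $A$ is singular. This happens, for example, in quantile regression when the error density vanishes at the target quantile~\cite{Knight}. If $H$ grows like $|x-x_\star|^m$ in the flat directions, a gradient error of size $n^{-1/2}$ moves the minimizer by $n^{-1/(2m-2)}$. This is the rate of the empirical risk minimizer. It is also the rate of the optimal methods under growth of order $m$, whose excess risk is $n^{-m/(2m-2)}$~\cite{JN,RS}.

This paper asks what replaces \eqref{eq:PJ} at such a minimizer. To our knowledge, neither the limit law nor the exact rate of $\bar X_n$ was known, even in dimension one. We find that averaging no longer imitates the empirical risk minimizer. At a smooth flat minimum it is better by a power of $n$. For a quartic minimum the error improves from $n^{-1/6}$ to $n^{-1/4}$, and the excess risk from $n^{-2/3}$ to $n^{-1}$.

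Our starting point is the work of Zhang, Mao, and Mukherjee~\cite{ZMM} on the invariant law of SGD with a constant stepsize $\alpha$. They show that the iterates spread over the scale $\alpha^{1/m}$ and identify the non-Gaussian limit on this scale. They also show that the noise makes the dynamics contract, although the curvature vanishes at the minimizer. Their picture suggests our rate. On the scale $\alpha^{1/m}$ the iterates see a curvature of order $\alpha^{1-2/m}$, so their average should fluctuate by $n^{-1/2}\alpha^{2/m-1}$. The leading Taylor term of $H$ is even, so the bias should be of order $\alpha^{2/m}$ rather than $\alpha^{1/m}$. The two errors balance at $\alpha=n^{-1/2}$, whatever the value of $m$.

\paragraph{Challenges and main contributions.}
The proof of \eqref{eq:PJ} linearizes the recursion and inverts $A$, and neither step is available. The one-step contraction factor $1-c\alpha^{m-1}$ of~\cite{ZMM} cannot replace them, since $n\alpha^{m-1}\to0$ when $\alpha=n^{-1/2}$. In addition, if $A$ is singular but nonzero, the flat and the curved coordinates evolve on different time scales.

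First, we construct a substitute for $A^{-1}$. We use the device of~\cite{ZMM}, which weights the Jacobian by a Lyapunov function and averages over the noise separately in each direction. We apply it to the time-one map of the rescaled diffusion instead of one SGD step. This gives exponential decay of all derivatives of the flow, and hence smooth solutions of Poisson equations.

Second, we use these solutions to expand weighted averages of the iterates in powers of $\alpha_k^{1/m}$. The first term gives the error bound and the central limit theorem (Theorems~\ref{thm:rate} and~\ref{thm:clt}). The later terms can be cancelled by signed weights (Theorem~\ref{thm:signed}).

Finally, we show that no algorithm improves these error rates (Theorem~\ref{thm:minimax}), and that the Gaussian limit fails if the stepsize decays too fast (Proposition~\ref{prop:fast}). Table~\ref{tab} lists the regimes.

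\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Stepsize $k^{-a}$ & Error of $\bar X_n$ & Behavior\\
\midrule
$0<a<1/2$ & $O(n^{-2a/m})$ & bias dominates the bound\\
$a=1/2$ & $n^{-1/m}$ & minimax rate, shifted Gaussian limit\\
$1/2<a<a_m$ & $n^{-1/2+a(1-2/m)}$ & centered Gaussian limit\\
$a_m<a<1$ & $n^{-(1-a)/(m-2)}$ & two-point limit (scalar Gaussian noise)\\
\bottomrule
\end{tabular}
\caption{Plain averaging at a minimum of order $m$, with $a_m=m/(2m-2)$.}
\label{tab}
\end{table}

\paragraph{Related literature.}
Several results on averaging dispense with global strong convexity. The fast rates of Bach~\cite{Bach} and of Gadat and Panloup~\cite{GP} still need an invertible Hessian at the minimizer. Dereich and Kassing~\cite{DK} allow a manifold of minimizers, with a Hessian that is invertible in the normal directions. Bach and Moulines~\cite{BM} obtain the excess risk $O(1/n)$ without strong convexity for least squares and, by a modified algorithm, for logistic regression. Non-Gaussian limits for the last iterate of the scalar Robbins--Monro recursion go back to Kersting~\cite{Kersting}. The paper~\cite{ZMM} considers neither averages nor decreasing stepsizes.

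Our rates do not contradict the minimax bounds in~\cite{JN,RS} or the local minimax bounds of Chatterjee, Duchi, Lafferty, and Zhu~\cite{CDLZ}. Those bounds allow competitors that are less smooth, or that are not flat at their own minimizer. In the terminology of~\cite{CDLZ}, averaged SGD is superefficient at smooth flat minima. In particular, our bounds are not uniform over small linear tilts of $H$.

The weighted contraction method in~\cite{ZMM} builds on Qu, Blanchet, and Glynn~\cite{QBG}. Poisson equations are a classical tool in diffusion approximation and averaging~\cite{PV}. Lamberton and Pag\`es~\cite{LP} used them for averages of Euler schemes with decreasing steps, and Pag\`es and Panloup~\cite{PP} iterated them to obtain expansions. Our Lemma~\ref{lem:expansion} is a two-scale version of that technique. Removing bias by weights or by extrapolation is known at nondegenerate minima~\cite{DR,DDB}. Our lower bound is a two-point construction of the kind used by Polyak and Tsybakov~\cite{PT}.

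\paragraph{Organization.}
Section~\ref{sec:results} states the results, and Section~\ref{sec:applications} applies them to quantile regression and to confidence intervals. Section~\ref{sec:proofs} proves them from five lemmas, whose proofs are in the appendices.

\section{Main results}\label{sec:results}

All our estimators are affine combinations of the iterates, so we may place the minimizer at the origin. Let $H:\R^d\to\R$, let $h=\nabla H$, and let $(U_k)$ be i.i.d. For a measurable $g$ and a deterministic $X_1$, define
\begin{equation}\label{eq:sgd}
 X_{k+1}=X_k-\alpha_k\{h(X_k)+g(X_k,U_{k+1})\},
 \qquad
 \bar X_n=\frac1n\sum_{k=1}^nX_k .
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. Fix integers $m\ge4$ and $q\ge2$. The first measures flatness and the second smoothness.

\begin{assumption}[Objective function]\label{ass:H}\leavevmode
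\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=3.6em]
\item \textbf{Convexity.} $H$ is convex, $h$ is globally Lipschitz, and $H(0)=\min H=0$.
\item \textbf{Smoothness.} $H$ is $C^{m+q-1}$ near $0$.
\item \textbf{Flatness on the kernel.} The space $K:=\ker\nabla^2H(0)$ is nonzero, and
\[
 H(y)=H_0(y)+o(|y|^m)\qquad\text{as }y\to0\text{ in }K,
\]
where $H_0$ is a homogeneous polynomial of degree $m$ on $K$ that is positive on $K\setminus\{0\}$.
\end{enumerate}
\end{assumption}

It follows that $m$ is even and that $H_0$ is convex. Put $h_0=\nabla H_0$. We write $x=(y,z)\in K\oplus K^\perp$. From now on, $A$ denotes the positive definite restriction of $\nabla^2H(0)$ to $K^\perp$. If the Hessian is zero, the variable $z$ is absent.

\begin{assumption}[Gradient noise]\label{ass:N}\leavevmode
\begin{enumerate}[label=\textbf{(N\arabic*)},leftmargin=3.6em]
\item \textbf{Centering and moments.} For all $x$ and all $p<\infty$, we have $\E g(x,U_1)=0$ and $\|g(x,U_1)\|_p^2\le C_p(1+H(x))$.
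\item \textbf{Regularity of moments.} The tensors $M_l(x):=\E\,g(x,U_1)^{\otimes l}$, $2\le l\le q$, are $C^{q-1}$ near $0$.
\item \textbf{Noise reaches curvature.} Let $\Sigma$ be the $K\times K$ block of $M_2(0)$. For every nonzero $v\in K$ there is $u\in\ran\Sigma$ with $\nabla^2H_0(u)v\ne0$.
\end{enumerate}
\end{assumption}

\begin{remark}
If $H$ is real analytic with a unique minimizer and $\dim K=1$, then (H3) holds for some $m$. Condition (N3) holds if $\Sigma$ is invertible, since one can take $u=v$. It holds for every $\Sigma\ne0$ if $\nabla^2H_0$ is positive definite away from the origin. The function $g(\cdot,U)$ need not be continuous. The assumptions for a given $q$ imply those for every smaller $q\ge2$.
\end{remark}

Except in Proposition~\ref{prop:fast}, the stepsizes are
\begin{equation}\label{eq:steps}
 \alpha_k=\gamma\,k^{-a}\{\log(k+1)\}^{-b},
 \qquad \gamma>0,\quad b\ge0,\quad 0<a<a_m:=\frac{m}{2m-2}.
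\end{equation}
The value $a=1/2$ is allowed for every $m$.

\subsection{Error bounds and central limit theorem}

\begin{theorem}[Error of the average]\label{thm:rate}
Suppose that Assumptions~\ref{ass:H} and~\ref{ass:N} hold with $q=2$. For every $p<\infty$,
\begin{equation}\label{eq:rate}
 \|\bar X_n\|_p\le C_p\bigl(\alpha_n^{2/m}+n^{-1/2}\alpha_n^{2/m-1}\bigr).
\end{equation}
If $\alpha_k=\gamma k^{-1/2}$, then $\|\bar X_n\|_p\le C_pn^{-1/m}$ and
\begin{equation}\label{eq:risk}
 \E H(\bar X_n)\le
 \begin{cases}
 Cn^{-1},& \text{if } m=4\text{ or }\nabla^2H(0)=0,\\
 Cn^{-1/2-1/m},&\text{in general}.
 \end{cases}
\end{equation}
\end{theorem}

Both bounds in \eqref{eq:risk} are smaller than $n^{-m/(2m-2)}=n^{-1/2-1/(2m-2)}$ by a power of $n$.

To describe the limit law, consider on $K$ the diffusion of~\cite{ZMM} and its generator,
\begin{equation}\label{eq:sde}
 dY_t=-h_0(Y_t)\,dt+\Sigma^{1/2}dB_t,
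 \qquad
 \mathcal L=-\ip{h_0}{\nabla}+\tfrac12\tr(\Sigma\nabla^2).
\end{equation}
Let $Y^y_t$ be the solution started from $y$. By Lemma~\ref{lem:poisson} there is a unique invariant law $\nu$, and we may define
\begin{equation}\label{eq:Gamma}
 \Psi(y):=\int_0^\infty\E Y_t^y\,dt,
 \qquad
 \Gamma:=\int_K\nabla\Psi\,\Sigma\,\nabla\Psi^\top\,d\nu .
\end{equation}
We extend $\Gamma$ by zero on $K^\perp$.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Suppose that $\sqrt n\,\alpha_n\to\ell\in[0,\infty)$. Let Assumptions~\ref{ass:H} and~\ref{ass:N} hold with $q=2$ if $\ell=0$, and with $q=3$ if $\ell>0$. Then
\[
 \sqrt n\,\alpha_n^{1-2/m}\,\bar X_n\Rightarrow
 N\Bigl(\ell\mu,\ \frac{\Gamma}{1+2a(1-2/m)}\Bigr),
\]
where $\mu\in K$ does not depend on the stepsizes. Moreover, $\ip{v}{\Gamma v}>0$ for every $v\in K$ with $\Sigma v\ne0$.
\end{theorem}

\begin{remark}
If one formally sets $m=2$ and takes $h_0$ linear, then $\Psi=h_0^{-1}$, and the case $\ell=0$ becomes \eqref{eq:PJ}. If $\dim K=1$, then $\nu$ has density $\rho\propto e^{-2H_0/\Sigma}$, and integrating $\mathcal L\Psi=-y$ gives
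\[
 \Gamma=\frac4\Sigma\int_\R\Bigl(\int_y^\infty t\rho(t)\,dt\Bigr)^2\frac{dy}{\rho(y)} .
\]
\end{remark}

\subsection{Signed averages}

For smoother objectives it pays to use larger steps and to cancel the resulting bias. Take
\begin{equation}\label{eq:aq}
 \alpha_k=\gamma k^{-a},\qquad a=\frac{m}{2(m+q-2)}.
\end{equation}
Choose $w\in C^1[0,1]$ that vanishes on $[0,1/2]$ and satisfies
\begin{equation}\label{eq:w}
 \int_0^1w(t)\,dt=1,\qquad \int_0^1w(t)\,t^{-ja/m}\,dt=0,\quad 2\le j\le q-1 .
\end{equation}
Such a function exists because distinct powers of $t$ are linearly independent. For large $n$, set
\[
 \widetilde X_n:=\frac{\sum_{k\le n}w(k/n)X_k}{\sum_{k\le n}w(k/n)} .
\]

\begin{theorem}[Error of the signed average]\label{thm:signed}
Under Assumptions~\ref{ass:H} and~\ref{ass:N}, for every $p<\infty$,
\[
 \|\widetilde X_n\|_p\le C_p\,n^{-q/(2(m+q-2))}.
\]
\end{theorem}

Thus, if the assumptions hold for all $q$, a flat minimizer can be located with error $n^{-1/2+\varepsilon}$ for any $\varepsilon>0$. Unlike plain averaging, this procedure uses the value of $m$ when $q>2$.

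\subsection{Optimality}

Let $\mathcal H_{m,q}(B)$ be the class of convex $H\in C^{m+q-1}(\R)$ with a minimizer $x_H\in[-1,1]$ such that
\[
 H(x_H+y)=\frac{y^m}{m}+o(|y|^m),
 \qquad \sup_\R|H^{(j)}|\le B,\quad 2\le j\le m+q-1 .
\]
An algorithm chooses $n$ points sequentially, possibly at random. At each point it observes $H'$ plus an independent standard Gaussian variable. It then returns an estimate $\hat x_n$.

\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $m\ge4$ be even, let $q\ge2$, and put $\varepsilon_n=n^{-q/(2(m+q-2))}$. For every sufficiently large $B$, as $n\to\infty$,
\[
 \inf_{\hat x_n}\sup_{H\in\mathcal H_{m,q}(B)}\E|\hat x_n-x_H|\asymp\varepsilon_n,
 \qquad
 \inf_{\hat x_n}\sup_{H\in\mathcal H_{m,q}(B)}\E H(\hat x_n)\asymp\varepsilon_n^m .
\]
Both rates are attained by $\widetilde X_n$. For $q=2$ they equal $n^{-1/m}$ and $n^{-1}$, and they are attained for all $m$ by $\bar X_n$ with $\alpha_k=k^{-1/2}$.
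\end{theorem}

The last result shows that the threshold $a_m$ in \eqref{eq:steps} cannot be raised.

\begin{proposition}[Fast stepsize decay]\label{prop:fast}
Let $d=1$, let Assumption~\ref{ass:H} hold with $H_0(y)=y^m/m$, and let $g(x,U)=U$ be standard Gaussian. Suppose that $\alpha_k=\gamma k^{-a}$ with $a_m<a<1$, and put $\beta=(1-a)/(m-2)$. Then $n^\beta\bar X_n$ converges almost surely to one of the two values $\pm(\beta/\gamma)^{1/(m-2)}/(1-\beta)$.
\end{proposition}

\section{Applications}\label{sec:applications}

\subsection{Quantile regression with a vanishing density}

Let $R=\ip{S}{x_\star}+\eta$, where $S\in\R^d$ is bounded, $\E SS^\top\succ0$, and $\eta$ is independent of $S$. Suppose that $\eta$ has a bounded density, that its distribution function $F$ is smooth near $0$, and that
\[
 F(t)=\theta+c\,t^{m-1}+O(|t|^m),\qquad \theta\in(0,1),\quad c>0 .
\]
A smooth density with a zero of finite order at the $\theta$-quantile always has this form, with $m\ge4$ even. Given i.i.d.\ copies of $(S,R)$, SGD for the quantile loss is
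\[
 X_{k+1}=X_k-\alpha_kS_{k+1}\bigl(\1_{\{R_{k+1}\le\ip{S_{k+1}}{X_k}\}}-\theta\bigr).
\]
After recentering at $x_\star$,
\[
 h(x)=\E\bigl[S\{F(\ip Sx)-\theta\}\bigr],\qquad
 H_0(y)=\frac cm\E\ip Sy^m,\qquad
 \Sigma=\theta(1-\theta)\E SS^\top .
\]
The sample gradients are bounded. Their moments are expectations of tensor powers of $S$ times affine functions of $F(\ip Sx)$, so they are smooth near $0$. Hence both assumptions hold for every $q$, with $K=\R^d$.

The empirical minimizer has error of order $n^{-1/(2m-2)}$ in this situation; see Knight~\cite{Knight} for the median. One averaged pass over the same data has error $O(n^{-1/m})$ and excess risk $O(1/n)$. With signed weights the error is $O(n^{-1/2+\varepsilon})$.

\subsection{Confidence intervals with unknown flatness}

The stepsizes $\alpha_k=k^{-1/2}/\log(k+1)$ satisfy the hypotheses of Theorem~\ref{thm:clt} with $\ell=0$ for every $m$. We can therefore use independent runs, as is done at nondegenerate minima in~\cite{ZLWW}. Fix a vector $v$ whose component in $K$ is not in $\ker\Sigma$, and compute $\ip v{\bar X_n}$ in $J\ge2$ independent runs. By the continuous mapping theorem, their Student statistic, centered at $\ip v{x_\star}$, converges to the $t_{J-1}$ law. The usual $t$-interval is thus asymptotically exact, and it requires no estimate of $m$ or $\Gamma$.

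\section{Proofs of the main results}\label{sec:proofs}

Section~\ref{sec:diffusion} solves Poisson equations for \eqref{eq:sde}. Section~\ref{sec:averages} uses them to prove Theorems~\ref{thm:rate}, \ref{thm:clt}, and~\ref{thm:signed}. Section~\ref{sec:optimality} proves the optimality statements. Constants $C,c>0$ may change from line to line and do not depend on $k$ or $n$.

\subsection{Analysis of the limiting diffusion}\label{sec:diffusion}

Let $J^y_{r,t}$ be the Jacobian of the flow of \eqref{eq:sde} along $Y^y$, so that
\[
 \partial_tJ^y_{r,t}=-\nabla^2H_0(Y^y_t)J^y_{r,t},\qquad J^y_{r,r}=I .
\]
Convexity bounds its operator norm by one. The next lemma is the directional kernel estimate of~\cite{ZMM}, in the form we need for the diffusion.

\begin{lemma}\label{lem:kernel}
There are $\kappa,\lambda\in(0,1)$ such that the weight $V(y)=1+\kappa|y|^2$ satisfies
\[
 \E\bigl[\,|J^y_{0,1}v|\,V(Y_1^y)\bigr]\le\lambda\,V(y)\,|v|,\qquad y,v\in K .
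\]
\end{lemma}

Let $\mathcal S$ be the space of smooth functions on $K$ whose derivatives of every order have at most polynomial growth.

\begin{lemma}\label{lem:poisson}
The diffusion \eqref{eq:sde} has a unique invariant law $\nu$, which is symmetric and has all moments. For $f\in\mathcal S$, the function
\[
 \psi(y)=\int_0^\infty\{\E f(Y^y_t)-\nu(f)\}\,dt
\]
belongs to $\mathcal S$ and solves $\mathcal L\psi=\nu(f)-f$. The matrix in \eqref{eq:Gamma} satisfies $\ip v{\Gamma v}>0$ whenever $v\in K$ and $\Sigma v\ne0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:diffusion}.

\subsection{Analysis of the averages}\label{sec:averages}

The spatial scale, the step of the diffusion clock, and the effective sample size are
\[
 s_k:=\alpha_k^{1/m},\qquad \delta_k:=s_k^{2m-2},\qquad \tau_k:=k\delta_k .
\]
The sequence $s_k$ decreases, and $s_{k+1}/s_k=1+O(1/k)$. The condition $a<a_m$ gives $\tau_k\to\infty$. For random vectors, $R_k=O(\epsilon_k)$ means that $\|R_k\|_p\le C_p\epsilon_k$ for every $p<\infty$. We write
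\[
 X_k=(y_k,z_k),\qquad h=(h^y,h^z),\qquad \xi_{k+1}=(\xi^y_{k+1},\xi^z_{k+1})=g(X_k,U_{k+1}).
\]

Give each coordinate of $y$ the weight $1$ and each coordinate of $z$ the weight $m/2$. The first lemma is a simple case of Schulz's normal form for convex functions~\cite{Schulz}.

\begin{lemma}\label{lem:normal}
The Taylor polynomial of $H$ of degree $m+q-2$ equals $H_0(y)+\frac12\ip z{Az}$ plus monomials of weight at least $m+1$. Moreover, for all $x=(y,z)$,
\begin{gather}
 c\min\{|x|^m,|x|\}\le H(x)\le C(|y|^m+|z|^2),\label{eq:growth}\\
 |h^z(x)-Az|\le C\bigl(|x||z|+|x|^{m/2+1}\bigr).\label{eq:hz}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:moments}
The rescaled iterate $W_k=(Y_k,Z_k):=(y_k/s_k,\ z_k/s_k^{m/2})$ and the noise $\xi_{k+1}$ are $O(1)$.
\end{lemma}

Let $\Sigma'$ be the $K^\perp\times K^\perp$ block of $M_2(0)$. The curved coordinates are governed by the Ornstein--Uhlenbeck generator
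\[
 \mathcal A=-\ip{Az}{\nabla_z}+\tfrac12\tr(\Sigma'\nabla_z^2).
\]
Let $\nu'$ be its centered Gaussian invariant law, and put $\pi=\nu\otimes\nu'$. Let $\mathcal C$ be the space of polynomials in $z$ with coefficients in $\mathcal S$. For $f\in\mathcal C$, let $\psi_f$ be the function given by Lemma~\ref{lem:poisson} for $\bar f(y)=\int f(y,z)\,\nu'(dz)$.

\begin{lemma}\label{lem:expansion}
There are linear maps $T_1,\dots,T_{q-2}:\mathcal C\to\mathcal C$, independent of the stepsizes, with the following property. For each $f\in\mathcal C$ there are martingale differences
\[
 D_{k+1}=-\ip{\nabla\psi_f(Y_k)}{\xi^y_{k+1}}+O(s_k)
\]
such that, uniformly in $n$ and in real numbers $w_1,\dots,w_n$, with $w_{n+1}:=0$,
\begin{equation}\label{eq:expansion}
\begin{aligned}
 \sum_{k\le n}w_k\{f(W_k)-\pi(f)\}
 &=\sum_{i=1}^{q-2}\sum_{k\le n}w_ks_k^i\,T_if(W_k)
 +\sum_{k\le n}\frac{w_k}{\sqrt{\delta_k}}D_{k+1}\\
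 &\quad+O\Bigl(\sum_{k\le n}|w_k|s_k^{q-1}
 +\sum_{k\le n}\frac{|w_k|/k+|w_{k+1}-w_k|}{\delta_k}\Bigr).
\end{aligned}
\end{equation}
The martingale term is $O\bigl((\sum_{k\le n}w_k^2/\delta_k)^{1/2}\bigr)$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:recursion}. We apply \eqref{eq:expansion} to vector and matrix functions entrywise. We mostly use two kinds of weights:
\begin{itemize}
\item $w_k=s_k^j/n$ with $j\ge1$ and $j+q-1\le4$;
\item $w_k=w(k/n)s_k^j/n$ with $w$ as in \eqref{eq:w} and any $j\ge1$.
\end{itemize}
For both kinds,
\begin{equation}\label{eq:sizes}
 \text{martingale term}=O(s_n^j\tau_n^{-1/2}),\qquad
 \text{remainder}=O(s_n^{j+q-1}+s_n^j\tau_n^{-1}).
\end{equation}
For the second kind this holds because $s_k\asymp s_n$ on $[n/2,n]$. For the first kind, $s_k^{2j}/\delta_k$ is nondecreasing, $s_k^j/\delta_k$ is regularly varying with positive index, and $\sum_{k\le n}s_k^i\le Cns_n^i$ for $i\le m$.

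\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\varrho_n:=s_n\tau_n^{-1/2}=n^{-1/2}\alpha_n^{2/m-1}$. Take $f(y,z)=y$. Since $\nu$ is symmetric, $\pi(f)=0$ and $\psi_f=\Psi$. Lemma~\ref{lem:expansion} with $q=2$ and $w_k=s_k/n$ gives
\begin{equation}\label{eq:ybar}
 \bar y_n=\frac1n\sum_{k\le n}s_k^{2-m}D_{k+1}+O(s_n^2+s_n\tau_n^{-1})
 =O(\varrho_n+s_n^2).
\end{equation}
For the curved coordinates, set $r_k=h^z(X_k)-Az_k$. By \eqref{eq:hz} and Lemma~\ref{lem:moments}, $r_k=O(s_k^{m/2+1})$. The recursion gives
\[
 A\bar z_n=\frac1n\sum_{k\le n}\frac{z_k-z_{k+1}}{\alpha_k}
 -\frac1n\sum_{k\le n}\xi^z_{k+1}-\frac1n\sum_{k\le n}r_k .
\]
Since $z_k=O(\sqrt{\alpha_k})$, summation by parts bounds the first term by $O(n^{-1}\alpha_n^{-1/2})=O(n^{-1/2})$. The second term is $O(n^{-1/2})$ by Burkholder's inequality. Hence
\begin{equation}\label{eq:zbar}
 \bar z_n=-\frac1n\sum_{k\le n}A^{-1}r_k+O(n^{-1/2})=O(s_n^{m/2+1}+n^{-1/2}).
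\end{equation}
Together with \eqref{eq:ybar}, this proves \eqref{eq:rate}.

Now let $\alpha_k=\gamma k^{-1/2}$. Then $s_n\asymp n^{-1/(2m)}$ and $\tau_n\asymp s_n^{-2}$. Thus $\E|\bar y_n|^m\le C/n$ and $\E|\bar z_n|^2\le Cn^{-1/2-1/m}$. By \eqref{eq:growth}, this proves the general bound in \eqref{eq:risk}, and also the case of zero Hessian.

Finally, let $m=4$. By Lemma~\ref{lem:normal}, $r_k=s_k^3f(W_k)+O(s_k^4)$, where $f$ is now the sum of a cubic form in $y$ and a bilinear form in $(y,z)$. This function is odd in $y$, so $\pi(f)=0$. Lemma~\ref{lem:expansion} with $w_k=s_k^3/n$ gives
\[
 \frac1n\sum_{k\le n}r_k=O(s_n^4+s_n^3\tau_n^{-1/2})=O(n^{-1/2}).
\]
By \eqref{eq:zbar}, $\E|\bar z_n|^2\le C/n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We must find the limit of $\bar X_n/\varrho_n$. We have $s_n^2/\varrho_n=\sqrt n\alpha_n\to\ell$ and $n^{-1/2}/\varrho_n\to0$. Hence \eqref{eq:zbar} gives $\bar z_n/\varrho_n\to0$ in $L^2$.

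If $\ell=0$, the remainder in \eqref{eq:ybar} is negligible compared with $\varrho_n$. If $\ell>0$, then $a=1/2$ and $b=0$. In that case we use Lemma~\ref{lem:expansion} with $q=3$ and $f(y,z)=y$, which replaces this remainder by
\[
 \frac1n\sum_{k\le n}s_k^2\,T_1f(W_k)+O(s_n^3+s_n\tau_n^{-1}).
\]
Applying the lemma again, to $T_1f$ and with $q=2$, shows that the sum equals
\[
 \pi(T_1f)\,\frac1n\sum_{k\le n}s_k^2+O(s_n^3+s_n^2\tau_n^{-1/2}).
\]
After division by $\varrho_n$ it converges to $\ell\mu$, where $\mu:=\pi(T_1f)/(1-1/m)$.

It remains to treat the martingale in \eqref{eq:ybar}. Put $c_k:=n^{-1}(s_n/s_k)^{2m-4}\le1/n$. Divided by $\varrho_n$, the martingale is $\sum_{k\le n}\sqrt{c_k}D_{k+1}$. By regular variation,
\[
 \sum_{k\le n}c_k\longrightarrow\frac1{1+2a(1-2/m)} .
\]
By (N1), (N2), and Lemma~\ref{lem:moments}, the conditional covariance of $D_{k+1}$ is $G(Y_k)+O(s_k)$, where $G=\nabla\Psi\,\Sigma\,\nabla\Psi^\top$ has entries in $\mathcal S$. We have $\sum_kc_ks_k\to0$. Lemma~\ref{lem:expansion} with $q=2$ and $w_k=c_k$ gives
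\[
 \sum_{k\le n}c_k\{G(Y_k)-\Gamma\}=O\Bigl(\sum_{k\le n}c_ks_k+\tau_n^{-1/2}\Bigr)\longrightarrow0 .
\]
Thus the sum of the conditional covariances converges in probability to $\Gamma/(1+2a(1-2/m))$. The sum of the fourth moments of the increments is at most $C\sum_kc_k^2\to0$. These two facts imply convergence to the centered Gaussian law with that covariance, by the martingale central limit theorem~\cite[Corollary~3.1]{HH} and the Cram\'er--Wold device. The positivity of $\Gamma$ is part of Lemma~\ref{lem:poisson}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
With the stepsizes \eqref{eq:aq}, $n^{-1/2}\asymp s_n^{m+q-2}$, and so $s_n\tau_n^{-1/2}\asymp s_n^q$. For $f\in\mathcal C$ and $j\ge1$, put
\[
 S_j(f):=\frac1n\sum_{k\le n}w(k/n)s_k^jf(W_k).
\]
Lemma~\ref{lem:expansion} and \eqref{eq:sizes} give
\begin{equation}\label{eq:induction}
 S_j(f)=\pi(f)S_j(1)+\sum_{i=1}^{q-2}S_{j+i}(T_if)+O(s_n^q).
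\end{equation}
We claim that $S_j(f)=O(s_n^q)$ for every $f\in\mathcal C$ and every $j\ge2$. For $j\ge q$ this follows from Lemma~\ref{lem:moments}. For $2\le j<q$, the number $S_j(1)/s_n^j$ is a Riemann sum for one of the vanishing integrals in \eqref{eq:w}. Hence $S_j(1)=O(1/n)=O(s_n^q)$, and the claim follows from \eqref{eq:induction} by downward induction on $j$.

For $j=1$ and $f(y,z)=y$ we have $\pi(f)=0$, so \eqref{eq:induction} also gives $S_1(y)=O(s_n^q)$. Finally,
\[
 \widetilde X_n=(1+O(1/n))\bigl(S_1(y),S_{m/2}(z)\bigr),
\]
and $m/2\ge2$. Thus $\widetilde X_n=O(s_n^q)$, as asserted.
\end{proof}

\subsection{Analysis of optimality}\label{sec:optimality}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bounds, start SGD at $0$ and recenter at $x_H$. We check that the constants in Theorems~\ref{thm:rate} and~\ref{thm:signed} are uniform over $\mathcal H_{m,q}(B)$. The form $H_0$ and the noise law are fixed. The Lipschitz constant of $h$, its Taylor coefficients and remainder, and the constants in \eqref{eq:growth} are controlled by $B$. Therefore Lemma~\ref{lem:moments} holds uniformly. By the construction in Appendix~\ref{app:expansion}, the finitely many functions $T_{i_1}\cdots T_{i_r}f$ that occur are linear combinations of fixed elements of $\mathcal S$, with coefficients that are polynomials in the Taylor coefficients. This gives the uniformity. The bound on the excess risk follows from $H(x)\le B|x-x_H|^m/m!$.

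For the lower bounds, let $\phi$ be smooth and nondecreasing, equal to $x^{m-1}$ on $[-1,1]$, and with compactly supported derivative. Let $\zeta$ be smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. Put $s=n^{-1/(2(m+q-2))}$, so that $\varepsilon_n=s^q$, and define
\[
 \tilde\phi(x):=\phi\bigl(x-s^q\zeta(x/s)\bigr).
\]
For large $n$ the inner map is increasing and preserves $[-s,s]$. Thus $\tilde\phi$ is nondecreasing, and it equals $(x-\varepsilon_n)^{m-1}$ on $[-s/2,s/2]$. The difference $\tilde\phi-\phi$ vanishes outside $[-s,s]$. For $x=su$ with $|u|\le1$, it equals
\[
 s^{m-1}\bigl\{(u-s^{q-1}\zeta(u))^{m-1}-u^{m-1}\bigr\}.
\]
Consequently,
\[
 \sup_\R|\tilde\phi^{(j)}-\phi^{(j)}|\le C_0s^{m+q-2-j},\qquad 0\le j\le m+q-2 .
\]
Hence the primitives of $\phi$ and $\tilde\phi$ with minimum value zero belong to $\mathcal H_{m,q}(B)$ for large $B$. Their minimizers are $0$ and $\varepsilon_n$.

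The case $j=0$ says that $|\tilde\phi-\phi|\le C_0n^{-1/2}$. By the chain rule for relative entropy, the laws of the observations under the two objectives have relative entropy at most $C_0^2/2$, for every algorithm. Any test between them then errs with probability at least $\frac14e^{-C_0^2/2}$ under one of the two~\cite[Theorem~2.2]{Tsybakov}. So, for one of the objectives, $|\hat x_n-x_H|\ge\varepsilon_n/2$ with at least this probability. On that event $H(\hat x_n)\ge(\varepsilon_n/2)^m/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Inequality \eqref{eq:drift} below uses only $\alpha_k\to0$. With $p=1$, it shows that
\[
 |X_k|^2+\sum_{j<k}\alpha_jH(X_j)+C\sum_{j\ge k}\alpha_j^2
\]
is eventually a nonnegative supermartingale. So $|X_k|$ converges and $\sum_k\alpha_kH(X_k)<\infty$ almost surely, which forces $X_k\to0$.

The Gaussian variable $e_k=\sum_{j\ge k}\alpha_jU_{j+1}$ has variance of order $k^{1-2a}$. The condition $a>a_m$ is equivalent to $a-1/2>\beta$, so $k^\beta e_k\to0$ almost surely. Put $u_k=k^\beta(X_k-e_k)$. Since $X_{k+1}-e_{k+1}=X_k-e_k-\alpha_kh(X_k)$, almost surely
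\[
 u_{k+1}-u_k=\frac1k\Bigl\{(\beta+o(1))u_k-(\gamma+o(1))(u_k+o(1))^{m-1}\Bigr\}.
\]
Also $|u_{k+1}-u_k|=o(1+|u_k|)$, because $h$ is Lipschitz. For large $|u_k|$ the increment therefore points inward and does not overshoot, so $(u_k)$ is bounded and its increments tend to zero. On a compact interval containing no zero of $\beta u-\gamma u^{m-1}$, the increments eventually have one sign and size at least $c/k$. Hence $u_k$ converges to $0$ or to $\pm(\beta/\gamma)^{1/(m-2)}$.

To exclude the limit $0$, choose $k_0\ge2$ such that $\alpha_k\operatorname{Lip}(h)\le1/2$ for $k\ge k_0$, and fix $U_{k_0+1},U_{k_0+2},\dots$. Suppose that two different values of $X_{k_0}$ both give trajectories that are $o(k^{-\beta})$. Between them $h'=o(k^{a-1})$. Their difference never vanishes, and step $k$ multiplies it by $1-o(1/k)$. It is therefore not $o(k^{-\beta})$, a contradiction. So at most one value of $X_{k_0}$ leads to the limit $0$. This event has probability zero, since $X_{k_0}$ has a density and is independent of the later noise. Averaging $X_k\sim\pm(\beta/\gamma)^{1/(m-2)}k^{-\beta}$ finishes the proof.
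\end{proof}

\section{Conclusion}

At a smooth flat minimum, averaged SGD keeps a Gaussian limit, with $\nabla\Psi$ in the role of the inverse Hessian. The stepsize now affects the rate, because it determines how much curvature the iterates see. The exponent $a=1/2$ balances bias and fluctuations for every order of flatness, and it is minimax optimal for $C^{m+1}$ objectives.

Our results assume convexity, a single order of flatness on the kernel, and independent samples with all moments. They leave out the endpoint $a=a_m$. For $m\ge6$ and a nonzero Hessian, we do not claim that the second bound in \eqref{eq:risk} is sharp. It would also be useful to describe the transition to \eqref{eq:PJ} when the smallest eigenvalue of the Hessian tends to zero with $n$.

\appendix

\section{Contraction and the Poisson equation}\label{app:diffusion}

Since $\ip y{h_0(y)}=mH_0(y)\ge c|y|^m$, we have $\mathcal L|y|^{2p}\le-|y|^{2p}+C_p$ for every integer $p\ge1$. Hence \eqref{eq:sde} does not explode, and
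\begin{equation}\label{eq:Ymoments}
 \E|Y_t^y|^{2p}\le e^{-t}|y|^{2p}+C_p .
\end{equation}
The process $Y_t-\Sigma^{1/2}B_t$ solves an ordinary differential equation with a polynomial vector field. By convexity, solutions driven by the same noise do not move apart. So the flow is almost surely defined for all $y$ and $t$, and it is smooth in $y$.

We use the following observation twice. Let $u\in\ran\Sigma$. With positive probability, $\Sigma^{1/2}B_r$ stays as close as we wish to $ru/t$ for $0\le r\le t$. If $t$ is small, the drift moves the solution by at most $Ct$ on this event. Thus
\begin{equation}\label{eq:reach}
 \mathbb P(Y_t^y\in\mathcal N)>0\quad\text{for each neighborhood $\mathcal N$ of $y+u$ and all small $t>0$.}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:kernel}}

Let $|v|=1$. We first show that $\E|J^y_{0,1}v|<1$. We have
\[
 |J^y_{0,1}v|^2=1-2\int_0^1\ip{J^y_{0,t}v}{\nabla^2H_0(Y_t^y)J^y_{0,t}v}\,dt .
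\]
If $\E|J^y_{0,1}v|=1$, the integrand vanishes identically, almost surely. The Hessian is positive semidefinite, so $\nabla^2H_0(Y_t^y)J^y_{0,t}v=0$. It follows that $J^y_{0,t}v=v$ and $\nabla^2H_0(Y^y_t)v=0$ for all $t\le1$. By \eqref{eq:reach}, $\nabla^2H_0(y+ru)v=0$ for all $u\in\ran\Sigma$ and $r>0$. Dividing by $r^{m-2}$ and letting $r\to\infty$ gives $\nabla^2H_0(u)v=0$. This contradicts (N3).

By \eqref{eq:Ymoments}, there is $R>0$ such that $\E|Y_1^y|^2\le|y|^2/2$ for $|y|\ge R$. The map $(y,v)\mapsto\E|J^y_{0,1}v|$ is continuous. By compactness it is at most $1-2\epsilon$ for $|y|\le R$ and $|v|=1$, for some $\epsilon>0$. Since $|J^y_{0,1}v|\le1$,
\[
 \E\bigl[\,|J^y_{0,1}v|\,V(Y_1^y)\bigr]\le\E|J^y_{0,1}v|+\kappa\,\E|Y_1^y|^2 .
\]
For small $\kappa$, the right side is at most $1-\epsilon\le(1-\epsilon)V(y)$ when $|y|\le R$. When $|y|\ge R$, it is at most
\[
 1+\frac\kappa2|y|^2\le\frac{1+\kappa R^2/2}{1+\kappa R^2}\,V(y).
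\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:poisson}}

Iterating Lemma~\ref{lem:kernel} with the Markov property gives $\E|J^y_{0,t}v|\le Ce^{-ct}V(y)|v|$. Sum over a basis, apply the Markov property at time $r$, and use \eqref{eq:Ymoments}. Since the operator norm of $J^y_{r,t}$ is at most one, we obtain, for every $p\ge1$,
\begin{equation}\label{eq:J}
 \E\|J^y_{r,t}\|_{\rm op}^p\le\E\|J^y_{r,t}\|_{\rm op}\le Ce^{-c(t-r)}(1+|y|^2).
\end{equation}

We claim that for all $l\ge1$ and $p<\infty$ there are $C,c,N>0$ with
\begin{equation}\label{eq:derivatives}
 \|\nabla_y^lY_t^y\|_p\le C(1+|y|)^Ne^{-ct}.
\end{equation}
For $l=1$ this is \eqref{eq:J}. For $l\ge2$, variation of constants gives
\[
 \nabla_y^lY^y_t=\int_0^tJ^y_{r,t}F_{l,r}\,dr .
\]
Here $F_{l,r}$ is a finite sum of terms, each a polynomial in $Y_r^y$ times a product of at least two derivatives of $Y^y_r$ of orders between $1$ and $l-1$. By induction, H\"older's inequality, and \eqref{eq:Ymoments}, $\|F_{l,r}\|_{2p}\le C(1+|y|)^Ne^{-cr}$. H\"older's inequality and \eqref{eq:J} then give \eqref{eq:derivatives}, with a smaller $c$ and a larger $N$.

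Let $f\in\mathcal S$ and $P_tf(y)=\E f(Y^y_t)$. The bounds \eqref{eq:derivatives} hold for all orders, locally uniformly in $y$, so we may differentiate under the expectation. The chain rule gives
\begin{equation}\label{eq:semigroup}
 |\nabla^lP_tf(y)|\le C(1+|y|)^Ne^{-ct},\qquad l\ge1,
\end{equation}
with constants depending on $f$ and $l$.

By \eqref{eq:Ymoments} and the Krylov--Bogolyubov argument, there is an invariant law $\nu$ with all moments. Integrating $P_tf(y)-P_tf(y')$ against $\nu(dy')$ and using \eqref{eq:semigroup} with $l=1$ yields
\[
 |P_tf(y)-\nu(f)|\le C(1+|y|)^{N+1}e^{-ct}.
\]
In particular, $\nu$ is the only invariant law. It is symmetric because $h_0$ is odd. These bounds also show that $\psi\in\mathcal S$ and that
\[
 P_t\psi-\psi=-\int_0^t\{P_rf-\nu(f)\}\,dr .
\]
Divide by $t$, let $t\downarrow0$, and use It\^o's formula. This gives $\mathcal L\psi=\nu(f)-f$.

For the last assertion, we first show that the support of $\nu$ contains $\ran\Sigma$. The flow without noise tends to $0$ from every point, and the diffusion follows it closely on a bounded time interval with positive probability. So $0$ is in the support. By \eqref{eq:reach} and the Feller property, so is every point of $\ran\Sigma$.

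Now suppose that $\ip v{\Gamma v}=0$, and put $\psi=\ip v\Psi$. Then $\Sigma\nabla\psi=0$ on the support of $\nu$. Hence $\psi$ is constant on $\ran\Sigma$, and $\tr(\Sigma\nabla^2\psi)=0$ there. For $y\in\ran\Sigma$, the Poisson equation becomes
\[
 \ip vy=\ip{h_0(y)}{\nabla\psi(y)}=O(|y|^{m-1}),\qquad y\to0 .
\]
Therefore $v$ is orthogonal to $\ran\Sigma$, that is, $\Sigma v=0$.\qed

\section{Estimates for the recursion}\label{app:recursion}

We write $\E_k$ for conditional expectation given $U_1,\dots,U_k$.

\subsection{Proof of Lemma~\ref{lem:normal}}

The monomials that do not contain $z$ are described by (H3). Those of degree at least two in $z$ have weight at least $m+1$, apart from $\frac12\ip z{Az}$. The remaining terms have the form $\ip z{Q_j(y)}$, with $Q_j$ homogeneous of degree $j$. We have $Q_0=0$ because $h(0)=0$, and $Q_1=0$ by the definition of $K$.

Suppose that the least $j$ with $Q_j\ne0$ satisfies $j\le m/2$. As $\epsilon\downarrow0$,
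\[
 \epsilon^{-2j}H(\epsilon y,\epsilon^jz)\longrightarrow
 \tfrac12\ip z{Az}+\ip z{Q_j(y)}+\1_{\{2j=m\}}H_0(y).
\]
The limit is convex in $y$ for each $z$. Replacing $z$ by $rz$ and letting $r\to\pm\infty$ shows that $\ip z{Q_j(y)}$ is both convex and concave in $y$. Since $j\ge2$, it vanishes, a contradiction. This proves the first assertion.

Near $0$, a monomial of weight at least $m+1$ is $o(|y|^m+|z|^2)$, and so is the Taylor remainder. Hence $H(x)\asymp|y|^m+|z|^2$ near $0$. Outside a neighborhood of $0$, convexity gives $H(x)\ge c|x|$, and (H1) gives $H(x)\le C|x|^2$. This proves \eqref{eq:growth}.

Each Taylor monomial of $h^z(x)-Az$ either contains $z$ and has degree at least two, or has degree at least $m/2+1$ in $y$. The remainder is $O(|x|^m)$. This gives \eqref{eq:hz} near $0$. Elsewhere it follows from $|h(x)|\le C|x|$.\qed

\subsection{Proof of Lemma~\ref{lem:moments}}

We use two elementary facts. First, for every integer $p\ge1$,
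\begin{equation}\label{eq:taylor}
 |u+v|^{2p}\le|u|^{2p}+2p|u|^{2p-2}\ip uv+C_p\bigl(|u|^{2p-2}|v|^2+|v|^{2p}\bigr).
\end{equation}
Second, let $\epsilon_k\to0$ and $k\epsilon_k\to\infty$, and let $v_k>0$ satisfy $v_{k+1}/v_k=1+O(1/k)$. For a nonnegative sequence $(u_k)$,
\begin{equation}\label{eq:chung}
 u_{k+1}\le(1-c\epsilon_k)u_k+C\epsilon_kv_k\ \text{ for large }k
 \quad\Longrightarrow\quad \sup_ku_k/v_k<\infty .
\end{equation}
Indeed, $u_{k+1}/v_{k+1}\le(1-c\epsilon_k/2)u_k/v_k+2C\epsilon_k$ for large $k$.

\paragraph{The full iterate.}
By (N1), each $X_k$ has all moments. Condition (H1) gives $\ip x{h(x)}\ge H(x)$, $|h|^2\le CH$, and $H(x)\le C|x|^2$. Apply \eqref{eq:taylor} to \eqref{eq:sgd}, and use (N1) and $H(x)^p\le C|x|^{2p-2}H(x)$. For large $k$, the terms of higher order in $\alpha_k$ that contain $H$ are absorbed by the first-order term. We obtain
\begin{equation}\label{eq:drift}
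 \E_k|X_{k+1}|^{2p}\le|X_k|^{2p}-\alpha_k|X_k|^{2p-2}\{H(X_k)-C\alpha_k\}+C\alpha_k^{2p}.
\end{equation}
By \eqref{eq:growth}, the term in braces is negative only if $|X_k|\le Cs_k$. Thus
\[
 \E|X_{k+1}|^{2p}\le\E|X_k|^{2p}+C\alpha_k^2s_k^{2p-2}.
\]
The last term is summable for large $p$, so $X_k=O(1)$.

Next, fix a large constant $R$. If $Rs_k\le|x|\le s_k^{2-m}$, then $\min\{|x|^m,|x|\}\ge s_k^{m-2}|x|^2\ge R^2\alpha_k$. By \eqref{eq:growth},
\[
 \alpha_k\{H(x)-C\alpha_k\}\ge c\,\delta_k|x|^2
\]
in this range. Since $\alpha_k^2=\delta_ks_k^2$, inequality \eqref{eq:drift} gives
\[
 \E|X_{k+1}|^{2p}\le(1-c\delta_k)\E|X_k|^{2p}+C\delta_ks_k^{2p}
 +c\,\delta_k\E\bigl[|X_k|^{2p}\1_{\{|X_k|>s_k^{2-m}\}}\bigr].
\]
The last expectation is at most $Cs_k^{2p}$, by Markov's inequality and $X_k=O(1)$. Since $k\delta_k\to\infty$, \eqref{eq:chung} yields $X_k=O(s_k)$. Hence $Y_k=O(1)$, and $\xi_{k+1}=O(1)$ by (N1).

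\paragraph{The curved coordinates.}
With $r_k=h^z(X_k)-Az_k$, we have
\[
 z_{k+1}=(I-\alpha_kA)z_k-\alpha_kr_k-\alpha_k\xi^z_{k+1}.
\]
If $\E[v\mid u]=0$, then \eqref{eq:taylor} and H\"older's inequality give $\|u+v\|_{2p}^2\le\|u\|_{2p}^2+C\|v\|_{2p}^2$. Therefore, for large $k$,
\[
 \|z_{k+1}\|_{2p}^2\le(1-c\alpha_k)\|z_k\|_{2p}^2+C\alpha_k\|r_k\|_{2p}^2+C\alpha_k^2 .
\]
Suppose that $z_k=O(s_k^j)$ for an integer $1\le j<m/2$. Then $r_k=O(s_k^{j+1})$ by \eqref{eq:hz}, and $\alpha_k\le s_k^{2j+2}$ for large $k$. So \eqref{eq:chung} gives $z_k=O(s_k^{j+1})$. Starting from $j=1$, we reach $z_k=O(s_k^{m/2})$.\qed

\subsection{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

\paragraph{Two Poisson equations.}
The operator $\mathcal A$ preserves the polynomials in $z$ of degree at most $N$, and it is triangular with respect to the degree. Its diagonal block in degree $j$ is $-\ip{Az}{\nabla_z}$, which is invertible for $j\ge1$. Its range therefore has codimension one, and so consists exactly of the polynomials with $\nu'$-mean zero. Apply a fixed right inverse of $\mathcal A$ to $f(y,\cdot)-\bar f(y)$. This gives $\chi\in\mathcal C$, linear in $f$, with $\mathcal A\chi=\bar f-f$. With $\psi=\psi_f$,
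\begin{equation}\label{eq:split}
 f-\pi(f)=-\mathcal L\psi-\mathcal A\chi .
\end{equation}

\paragraph{One step of the recursion.}
Call a sequence of random tensors \emph{regular} if it has the form
\[
 \sum_{i=0}^{q-2}s_k^i\,p_i(W_k)+O(s_k^{q-1}),
\]
with polynomials $p_i$ that depend neither on $k$ nor on the stepsizes. We call $p_0(W_k)$ its leading term. By Lemma~\ref{lem:moments}, sums and products of regular sequences are regular.

The difference between $h$ and its Taylor polynomial of degree $m+q-3$ is at most $C|x|^{m+q-2}$ on all of $\R^d$. Substitute $X_k=(s_kY_k,s_k^{m/2}Z_k)$ and use Lemma~\ref{lem:normal}. It follows that
\[
 G^y_k:=s_k^{1-m}h^y(X_k),\qquad G^z_k:=s_k^{-m/2}h^z(X_k)
\]
are regular, with leading terms $h_0(Y_k)$ and $AZ_k$. By (N2) and the polynomial growth in (N1), $M_l(X_k)$ is regular with leading term $M_l(0)$ for $2\le l\le q$.

The increment of \eqref{eq:sgd}, measured on the scales of time $k$, is $\Delta_k=(\Delta_k^y,\Delta_k^z)$ with
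\[
 \Delta^y_k=-\delta_kG^y_k-\sqrt{\delta_k}\,\xi^y_{k+1},\qquad
 \Delta^z_k=-\alpha_kG^z_k-\sqrt{\alpha_k}\,\xi^z_{k+1}.
\]
Changing to the scales of time $k+1$ gives $W_{k+1}=W_k+\Delta_k+O(1/k)$. The numbers $\sqrt{\delta_k}$, $\sqrt{\alpha_k}$, and $\sqrt{\delta_k/\alpha_k}=s_k^{m/2-1}$ are positive integer powers of $s_k$. Hence, for $1\le l\le q$, the sequences
\[
 \delta_k^{-1}\E_k(\Delta^y_k)^{\otimes l}
 \qquad\text{and}\qquad
 \alpha_k^{-1}\E_k\Delta_k^{\otimes l}
\]
are regular. For $l=1$ their leading terms are $-h_0(Y_k)$ and $(0,-AZ_k)$. For $l=2$ they are $\Sigma$ and $0\oplus\Sigma'$. For $l\ge3$ they vanish.

Expand $\psi(Y_k+\Delta_k^y)$ and $\chi(W_k+\Delta_k)$ to order $q$. The derivatives of $\psi$ and $\chi$ have polynomial growth, so the Taylor remainders are $O(\delta_k^{(q+1)/2})=O(\delta_ks_k^{q-1})$ and $O(\alpha_k^{(q+1)/2})=O(\alpha_ks_k^{q-1})$. Separating conditional means from martingale differences gives
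\begin{align*}
 \frac{\psi(Y_{k+1})-\psi(Y_k)}{\delta_k}
 &=\mathcal L\psi(Y_k)+\sum_{i=1}^{q-2}s_k^i\,\mathcal L_i\psi(W_k)
 +\frac{D'_{k+1}}{\sqrt{\delta_k}}+O\Bigl(s_k^{q-1}+\frac1{k\delta_k}\Bigr),\\
 \frac{\chi(W_{k+1})-\chi(W_k)}{\alpha_k}
 &=\mathcal A\chi(W_k)+\sum_{i=1}^{q-2}s_k^i\,\mathcal A_i\chi(W_k)
 +\frac{D''_{k+1}}{\sqrt{\alpha_k}}+O\Bigl(s_k^{q-1}+\frac1{k\alpha_k}\Bigr).
\end{align*}
Here $\mathcal L_i$ and $\mathcal A_i$ are differential operators whose coefficients are polynomials in $(y,z)$ and in the Taylor coefficients of $h$ and $M_l$. The martingale differences are
\begin{align*}
 D'_{k+1}&=\delta_k^{-1/2}(1-\E_k)\psi(Y_k+\Delta^y_k)
 =-\ip{\nabla\psi(Y_k)}{\xi^y_{k+1}}+O(\sqrt{\delta_k}),\\
 D''_{k+1}&=\alpha_k^{-1/2}(1-\E_k)\chi(W_k+\Delta_k)=O(1).
\end{align*}

\paragraph{Summation.}
Define
\[
 T_if:=\mathcal L_i\psi+\mathcal A_i\chi\in\mathcal C,
 \qquad D_{k+1}:=D'_{k+1}+s_k^{m/2-1}D''_{k+1}.
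\]
Then $D_{k+1}$ has the stated form, because $m\ge4$. Add the two expansions, use \eqref{eq:split} and $\delta_k\le C\alpha_k$, multiply by $w_k$, and sum over $k\le n$. Since $\psi(Y_k)=O(1)$, summation by parts gives
\[
 \sum_{k\le n}\frac{w_k}{\delta_k}\{\psi(Y_{k+1})-\psi(Y_k)\}
 =O\Bigl(\frac{|w_1|}{\delta_1}+\sum_{k\le n}\Bigl|\frac{w_{k+1}}{\delta_{k+1}}-\frac{w_k}{\delta_k}\Bigr|\Bigr).
\]
This is bounded by the last sum in \eqref{eq:expansion}, because $\delta_{k+1}/\delta_k=1+O(1/k)$. The same argument applies to $\chi$. This proves \eqref{eq:expansion}. The bound on the martingale term follows from the inequalities of Burkholder and Minkowski, since $D_{k+1}=O(1)$.\qed

\end{document}
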